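\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KN}{K_{\mathrm{NT}}}
\newcommand{\hK}{\widehat K}
\newcommand{\mg}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Onset and Rate of Divergence of the Empirical Neural Tangent Kernel in Classification Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long the empirical Neural Tangent Kernel (NTK) of a wide ReLU classifier stays close to its infinite-width limit. For fully connected networks (FCNs) and residual networks (ResNets) trained by gradient flow on the cross-entropy loss, Yu, Tian and Chen showed that the two kernels differ by a fixed constant at some unspecified time. For the same networks, of any fixed depth and of width $m$, we prove that the empirical NTK converges to the NTK uniformly on $[0,T_m]$ if and only if $\log(1+T_m)=o(\sqrt m)$. Up to an error that vanishes with the width, the largest deviation before time $T$ has exact order $\log(1+T)/\sqrt m$ as long as this ratio is bounded. The lower bound persists for all $T$, and the empirical NTK tends to infinity at every training point at a polylogarithmic rate, which answers a question of those authors. The divergence is not monotone: neurons that reach the kink of the ReLU first reduce the margin of the kernel, and only later does this margin grow without bound.
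\end{abstract}

\section{Introduction}

Neural networks are commonly trained as classifiers, by gradient methods on the cross-entropy loss. One of the few theories that describe training from a random initialization is that of the Neural Tangent Kernel \citep{jacot}. It replaces the time-dependent empirical NTK $K_t$ of a wide network by a fixed kernel $\KN$. For the squared loss, this replacement is justified uniformly over all training times \citep{li}.

For the cross-entropy loss it is not. The main theorem of \citet[Theorem 2]{yu} states that, for FCNs and ResNets of any width trained on $n$ samples, there are inputs $x,x'$ with
\begin{equation}\label{eq:old}
\sup_{t\ge0}|K_t(x,x')-\KN(x,x')|\ge\frac{\lambda_0}{2n^2},
\end{equation}
where $\lambda_0$ is the least eigenvalue of the NTK matrix. The proof is by contradiction and does not say when the kernels separate. The authors leave open whether $K_t$ tends to infinity, as their experiments suggest, and at what rate. In this paper we find the exact range of times on which the NTK approximation is valid, the exact order of the error as it fails, and polylogarithmic bounds on the growth afterwards.

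\subsection{Related Work}

\citet{plenk} restore the NTK regime for all times by adding a regularizer or smoothing the labels. We keep the unregularized problem with hard labels. For this problem, \citet{jt} and \citet{chen} showed that polylogarithmic width suffices for optimization and generalization. \citet{telgarsky} follows gradient flow on two-layer networks for $m\gtrsim\log^2t$ and obtains a normalized margin independent of the width. These works anticipate $\log T\approx\sqrt m$ as a scale up to which an analysis near initialization is possible. They do not show that the kernel must have moved by then. For diagonal linear networks, \citet{moroshko} describe how training accuracy and initialization scale govern the exit from the kernel regime.

Late training is the subject of the literature on implicit bias. For $M$-homogeneous networks that have separated the data, \citet{lyu} prove that the loss has order $1/(t\log^{2-2/M}t)$. Together with \citet{telgarsky}, this already gives logarithmic growth of the kernel for two-layer networks without biases. Deep networks with biases or skip connections are not homogeneous. They are treated by \citet{kunin} and \citet{cai}, under separability assumptions on the trajectory. We assume nothing about the trajectory.

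Several of our tools are borrowed. The smoothed margin and its monotonicity argument come from \citet{lyu}, the use of partial scaling symmetries from that paper and \citet{kunin}, and the view of normalized residuals as dual variables from \citet{jtdual}. Counting activation changes and bounding random matrices on sparse vectors follow \citet{allen}. Gaussian conditioning is used as in \citet{yang}. The cancellation of the leading smooth term in the drift of the kernel appears, for smooth activations, in \citet{huang}. The new ingredient is the analysis of the neurons at the kink of the ReLU, whose contribution does not cancel.

\subsection{Main Content and Contributions}

We first improve \eqref{eq:old} in its own generality. For every width and initialization, the limit superior of the deviation is at least $\lambda_0/n$, and $K_t$ tends to infinity if the loss ever drops below $\log2$ (Theorem~\ref{thm:any}).

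Our main result, Theorem~\ref{thm:main}, concerns wide networks with Gaussian initialization. It bounds the deviation from above and below in terms of $\log(1+T)/\sqrt m$, simultaneously for all $T$, and shows that $K_t$ tends to infinity. It yields a necessary and sufficient condition for uniform convergence (Corollary~\ref{cor:iff}) and separates the network outputs from those of kernel logistic regression (Corollary~\ref{cor:klr}).

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:ntk} introduces the kernels. The results are stated in Section~\ref{sec:main} and their proofs are outlined in Section~\ref{sec:sketch}. Section~\ref{sec:disc} discusses what remains open. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Settings and Notations}

Fix distinct points $x_1,\dots,x_n$ in a compact set $\mathcal X\subset\R^d$ and arbitrary labels, coded as $y_i\in\{-1,1\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\mathcal P$ for the probability simplex in $\R^n$. Collections of parameters are regarded as vectors. Positive constants $c,C$ may change from line to line. They depend on $\mathcal X$, the data and the architecture, but not on the width $m$ or on time. A term $o(1)$ is bounded by a deterministic sequence that tends to $0$ as $m\to\infty$ and does not depend on time.

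\subsection{Neural Network}

We use the two networks of \citet{yu}, with $L\ge1$ hidden layers and $\sigma(h)=\max(h,0)$. In terms of $w=\theta/\sqrt m$ they read
\[
f(x;\theta)=\sqrt m\,F(x;w),\qquad F(x;w)=\ip{a}{\alpha^L},\qquad h^l=W^l\alpha^{l-1}+b^l\in\R^m\quad(1\le l\le L).
\]
In particular $\nabla_\theta f=\nabla_wF$.

\paragraph{Fully Connected Network (FCN)} Here $\alpha^0=x$ and $\alpha^l=\sqrt2\,\sigma(h^l)$. The entries of $w_0$ are independent $\mathcal N(0,1/m)$ variables. We put $N=L$.

\paragraph{Residual Network (ResNet)} Here $\alpha^0=Ax+b$ and $\alpha^l=\alpha^{l-1}+\varsigma(\sqrt2\,V^l\sigma(h^l)+d^l)$, with a fixed $\varsigma>0$. Initially $b^l=d^l=0$, and the other entries of $w_0$ are independent $\mathcal N(0,1/m)$ variables. We put $N=2L+1$.

In both cases $F$ is piecewise polynomial in $w$ of degree at most $N+1$.

\paragraph{Loss Function} Let $q_i=y_if(x_i;\theta)$ and $\ell(q)=\log(1+e^{-q})$. The loss is $\mathcal L=\sum_i\ell(q_i)$, and the residuals are $u_i=1/(1+e^{q_i})$.

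Pre-activations can stay at zero during training, so gradient flow needs a precise definition. A \emph{gate} for $h\in\R$ is a number $D\in[0,1]$ that equals $1$ if $h>0$ and $0$ if $h<0$. Let $\mathcal G(x;w)$ be the convex hull of the vectors computed by backpropagation when each $\sigma'(h^l_j)$ is replaced by a gate. A \emph{trajectory} is a locally absolutely continuous curve with
\begin{equation}\label{eq:flow}
\frac{\mathrm d\theta_t}{\mathrm dt}=\sum_iu_iy_i\,g_i(t)\quad\text{for almost every }t\ge0,\qquad g_i(t)\in\mathcal G(x_i;w_t)\text{ measurable}.
\end{equation}
This includes every Clarke subgradient flow. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds almost everywhere along a trajectory, for all choices of gates at once. Trajectories exist locally, because the set of allowed velocities is compact, convex and upper semicontinuous \citep{filippov}. They exist globally because $\int\|\mathrm d\theta/\mathrm dt\|^2\dd t\le\mathcal L(\theta_0)$. Our results hold for every trajectory.

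\section{Neural Tangent Kernel}\label{sec:ntk}

\subsection{Empirical NTK and NTK}

\paragraph{Empirical Neural Tangent Kernel} We set $K_t(x_i,x_k)=\ip{g_i(t)}{g_k(t)}$, using the gradients in \eqref{eq:flow}. At other inputs $x$ any element of $\mathcal G(x;w_t)$ may be used. For a kernel $K$, let $\hK$ be the matrix $(y_iy_kK(x_i,x_k))_{i,k}$. The chain rule gives the usual equation
\begin{equation}\label{eq:q}
\mathrm dq/\mathrm dt=\hK_tu .
\end{equation}

\paragraph{Neural Tangent Kernel} For fixed $x,x'$, the variable $K_0(x,x')$ converges in probability to a deterministic limit as $m\to\infty$, for both architectures \citep{yang}. This limit is $\KN(x,x')$. We shall not need its explicit recursion.

\subsection{Strict Positive Definiteness and the Kernel Margin}

By the law of large numbers, applied layer by layer, the empirical law of the $m$ vectors $\sqrt m\,(h^l_j(x_i))_{i\le n}$ at initialization converges to a Gaussian law $\mathcal N(0,\Sigma^l)$. The first assertion below is Proposition 1 of \citet{yu}. Since we also need the second, a short proof is included in Appendix~\ref{app:init}.

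\begin{proposition}\label{prop:pd}
The least eigenvalue $\lambda_0$ of $(\KN(x_i,x_k))_{i,k}$ is positive. The principal minors of order one and two of each $\Sigma^l$ are positive.
\end{proposition}

Define
\[
\mg(K)=\min_{p\in\mathcal P}p^\top\hK p,\qquad \kappa_*=\mg(\KN)\ge\lambda_0/n ,
\]
and let $p^*$ be the minimizer for $\KN$. The number $\mg(K)$ is the squared hard margin of the data in the feature space of $K$. Directly from the definition,
\begin{equation}\label{eq:mg}
\mg(K)\le\min_iK(x_i,x_i),\qquad|\mg(K)-\mg(K')|\le\max_{i,k}|K(x_i,x_k)-K'(x_i,x_k)| .
\end{equation}

\section{Main Results}\label{sec:main}

All statements apply to both the FCN and the ResNet.

\subsection{Divergence at Every Width}

\begin{theorem}\label{thm:any}
Consider any width, any initialization and any trajectory. If $\mathcal L(\theta_t)<\log2$ for some $t$, then $\liminf_{t\to\infty}\mg(K_t)/\log t>0$. Otherwise $\int_0^\infty\mg(K_t)\dd t<\infty$. In either case,
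\[
\limsup_{t\to\infty}\ \max_{i,k}|K_t(x_i,x_k)-\KN(x_i,x_k)|\ge\kappa_*\ge\frac{\lambda_0}{n}.
\]
\end{theorem}

Thus the kernel either tends to infinity or degenerates. For wide random networks the first alternative occurs, and it can be quantified uniformly in the width.

\subsection{Onset and Rate of Divergence of the Empirical NTK}

Put
\[
\Lambda(T)=\frac{\log(1+T)}{\sqrt m},\qquad\mathcal E(T)=\sup_{t\le T}\max_{i,k}|K_t(x_i,x_k)-\KN(x_i,x_k)| .
\]

\begin{theorem}[Onset and rate of divergence]\label{thm:main}
There are constants $c,C>0$ and events $\Omega_m$ for the initialization, with $\mathbb P(\Omega_m)\to1$, on which every trajectory satisfies the following for all $T\ge0$:
\begin{enumerate}
\item[(i)] $c\,\Lambda(T)-o(1)\le\mathcal E(T)\le C\big(\Lambda(T)+\Lambda(T)^N\big)+o(1)$;
\item[(ii)] $c\,(1+\Lambda(T))\le\mg(K_T)\le K_T(x_i,x_i)\le C(1+\Lambda(T))^N$ for every $i$;
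\item[(iii)] $\inf_{t\le T}\mg(K_t)\le\kappa_*-c\min\{\Lambda(T),1\}+o(1)$.
\end{enumerate}
\end{theorem}

At every depth, the two bounds in (i) have the same order when $\log(1+T)=O(\sqrt m)$. For the FCN with one hidden layer they have the same order for all $T$. By (ii), $K_t(x_i,x_i)\to\infty$ at every training point, so the supremum in \eqref{eq:old} is infinite there. Parts (ii) and (iii) show that the kernel margin falls below its initial value before it diverges.

\begin{corollary}[Exact range of the NTK regime]\label{cor:iff}
For any deterministic times $T_m\ge0$,
\[
\sup_{t\le T_m}\ \sup_{x,x'\in\mathcal X}|K_t(x,x')-\KN(x,x')|\xrightarrow{\ \mathbb P\ }0\quad\Longleftrightarrow\quad\log(1+T_m)=o(\sqrt m).
\]
\end{corollary}

A change in the kernel need not, a priori, change the outputs. Here it does. Let $\bar q$ solve \eqref{eq:q} with $\KN$ in place of $K_t$, with its own residuals, and with $\bar q(0)=q(0)$. This is kernel logistic regression started from the same outputs.

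\begin{corollary}[Failure of kernel logistic regression]\label{cor:klr}
On $\Omega_m$, for all $T\ge0$,
\[
\sup_{t\le T}\max_i|q_i(t)-\bar q_i(t)|\ge c\log(1+\Lambda(T))-o(1).
\]
\end{corollary}

\begin{remark}\label{rem:gate}
One could evaluate $K_t$ with gates other than those driving the flow, for example with $\sigma'(0)=0$. The proofs of (ii) and of all upper bounds on the deviation apply to every such choice. Hence so does the lower bound in (i) once $\Lambda(T)\ge C$. Corollary~\ref{cor:klr} involves no choice. Part (iii), and the lower bound in (i) for small $\Lambda(T)$, use the kernel for which \eqref{eq:q} holds.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

We measure time by $\tau=m^{-1/2}\int\sum_iu_i\dd t$. In this clock $w$ initially moves at speed of order one. Let $s$ be the smoothed margin of $F$. A differential identity for the loss shows that $s\approx\Lambda(t)$ throughout training, and $s$ is comparable to $\tau$ while $\tau$ is small.

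Although $F$ is not homogeneous, it is homogeneous of degree one in each of two disjoint blocks of parameters. One is $a$. The other, $z$, consists of the input layer and all the biases. Both have initial norm $O(1)$. The ratio $s/(\|a\|\|z\|)$ is nondecreasing once it is positive, and this forces $\mg(K_t)\ge cs$. Part (ii) follows.

That argument says nothing about the deviation when $\Lambda(T)$ is a small constant, which is the case needed for Corollary~\ref{cor:iff}. There we expand $K_t$ to first order in $\tau$. The smooth term is odd in $a$ and vanishes in the limit. What remains comes from the pre-activations that reach zero. They form a sparse set, and their parameter gradients are nearly orthogonal, also across layers. Each therefore follows its own scalar equation, in which the velocity jumps by an amount $B$ at zero. It either crosses zero or sticks there. After averaging over the side from which it arrives and the sign of the output weights, its contribution to $p^{*\top}\hK_tp^*$ is at most a negative multiple of $|B|^3$. All layers and samples contribute with the same sign, so they cannot cancel. This gives (iii) and the lower bound in (i).

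\section{Discussion}\label{sec:disc}

\paragraph{Conclusion} For ReLU classifiers the NTK describes the empirical kernel up to times $e^{o(\sqrt m)}$ and no longer. On the scale $\log t\asymp\sqrt m$ the deviation is of order $\log t/\sqrt m$, and afterwards the kernel tends to infinity. The failure found by \citet{yu} is therefore unbounded in size, but it does not appear at times polynomial in the width.

\paragraph{Limitation and Future Work} When $N>1$ and $\Lambda\to\infty$, we place the growth exponent only between $1$ and $N$. The rates of \citet{lyu} and \citet{cai} suggest the exponent $2N/(N+1)$, which we have not proved. The data and depth are fixed, and we do not quantify the $o(1)$ terms. We also do not treat discrete gradient descent, or the onset of divergence under the other gate conventions of Remark~\ref{rem:gate}.

\appendix

\section{Further Notations}\label{app:not}

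\paragraph{The clock.} Put
\[
U=\sum_iu_i,\quad p=\frac uU\in\mathcal P,\quad\kappa=p^\top\hK_tp,\quad\rho=\ell^{-1}(\mathcal L),\quad s=\frac\rho{\sqrt m},\quad\tau(t)=\frac1{\sqrt m}\int_0^tU .
\]
Then $\rho\le\min_iq_i$, and $\tau$ is strictly increasing. A dot denotes $\mathrm d/\mathrm d\tau$, and we index quantities by $t$ or $\tau$ as convenient. Thus $\dot w=\sum_ip_iy_ig_i$ and $\|\dot w\|^2=\kappa$. Differential identities are understood almost everywhere.

\paragraph{Units.} A \emph{unit} $\nu=(l,i,j)$ is the neuron $(l,j)$ evaluated at $x_i$. The pre-activations form a vector $h=(h_\nu)$, with blocks $h_i\in\R^{Lm}$ and $h^l_i\in\R^m$. For a set $S$ of units, $\one_S$ is the coordinate projection. Gates act as diagonal matrices, and $D_0=\one\{h(0)>0\}$.

\paragraph{A smooth representation.} At each input $x_i$, replace $\sigma(h^l_i)$ by $D^l_{0,i}h^l_i+r^l_i$, where $r$ is a free variable. The outputs and pre-activations become polynomial maps $\mathsf F_i(w,r)$ and $\mathsf h(w,r)$. They agree with the true ones when
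\[
r=\sigma(h)-D_0h,\qquad\text{and then}\quad|r_\nu|\le|h_\nu-h_\nu(0)| .
\]
Define $\beta_i(w,r)=\partial_{r_i}\mathsf F_i$, $J(w,r)=\partial_w\mathsf h$ and $R(w,r)=\partial_r\mathsf h$. Without arguments, $\beta,J,R$ are evaluated at $(w_0,0)$, as are $g_i^0=\partial_w\mathsf F_i$ and $H_i=\partial_w^2\mathsf F_i$.

Suppose every initial weight matrix and vector has norm at most $3$. The maps $\mathsf F_i$ and $\mathsf h$ consist of boundedly many sums and matrix--vector products. Hence their derivatives of order at most three, including derivatives in the input, have operator norm at most $C$ while $\|w-w_0\|$ and $\|r\|$ are bounded. The true $h$ is likewise $C$-Lipschitz. We refer to these bounds as \emph{smoothness}.

Let $D$ be gates at $w$ and put $E=D-D_0$. Freezing the gates at $D$ amounts to imposing $r=Eh$, so that $\mathrm dh=J(w,r)\mathrm dw+R(w,r)E\,\mathrm dh$. The backpropagated gradient is therefore
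\begin{equation}\label{eq:grad}
g_i=\partial_w\mathsf F_i(w,r)+J_i(w,r)^\top\mu_i,\qquad\mu=E\big(\beta(w,r)+R(w,r)^\top\mu\big).
\end{equation}
As $R(w,r)$ is strictly triangular in the layer index, a finite Neumann series gives
\begin{equation}\label{eq:mu}
\|\mu\|\le C\|E\beta(w,r)\| .
\end{equation}

\paragraph{Two limits.} For a small parameter $\varepsilon$, a term $O(\varepsilon^k)$ is at most $C\varepsilon^k$ in norm for all $m\ge m_0(\varepsilon)$. A term $\tilde o(\varepsilon^k)$ is at most $\omega(\varepsilon)\varepsilon^k$ in norm for all $m\ge m_0(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Here $C,\omega,m_0$ are deterministic, and the bounds are uniform over the events $\Omega_m$ of Lemma~\ref{lem:init} and over trajectories.

\section{The Dynamics of the Loss and the Margin}

\begin{lemma}\label{lem:clock}
Let $q$ solve \eqref{eq:q} with locally bounded positive semidefinite matrices $\hK_t$. Then $\chi=U(1+e^\rho)$ satisfies $1\le\chi\le\min\{n,1+\mathcal L\}$, and
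\begin{equation}\label{eq:clock}
\dot s=\chi\kappa,\qquad\frac{\mathrm d}{\mathrm dt}(\rho+e^\rho)=\chi^2\kappa .
\end{equation}
If $\max_i|q_i(0)|\le\log m$, the following also hold, with integrals taken in the clock $\tau$.
\begin{enumerate}
\item[(a)] $s=\int_0^\tau\kappa+o(1)$.
\item[(b)] $\int_0^\tau(p-p^*)^\top\hK p\le o(1)$ and $s\le\int_0^\tau p^{*\top}\hK p^*+o(1)$.
\item[(c)] If $c\le\kappa\le C(1+|s|)^N$ at all times, then $|s-\Lambda(t)|\le o(1)(1+\Lambda(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u_i=1-e^{-\ell(q_i)}$ and $(1+e^\rho)^{-1}=1-e^{-\mathcal L}$. The function $1-e^{-x}$ is increasing and subadditive, and it lies between $x/(1+x)$ and $x$. This gives the bounds on $\chi$. From $\mathrm d\mathcal L/\mathrm dt=-U^2\kappa$ we get $\mathrm d\rho/\mathrm dt=\chi U\kappa$, and hence \eqref{eq:clock}.

(a) Since $-\mathcal L\le\rho\le\min_iq_i$, we have $|\rho(0)|\le C\log m$. Since $\mathcal L\le e^{-\rho}$,
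\[
0\le\int_0^\tau(\chi-1)\kappa=\frac1{\sqrt m}\int(1-\chi^{-1})\dd\rho\le\frac1{\sqrt m}\int_{\rho(0)}^\infty\min\{1,e^{-\rho}\}\dd\rho=o(1).
\]

(b) We have $s\le p^{*\top}q/\sqrt m=\int_0^\tau p^{*\top}\hK p+o(1)$. With (a) this gives the first inequality. It also gives
$s\le\int_0^\tau(2p^{*\top}\hK p-p^\top\hK p)+o(1)$, and the integrand is at most $p^{*\top}\hK p^*$.

(c) By \eqref{eq:clock}, $\rho$ is nondecreasing and $2e^\rho\ge\rho+e^\rho\ge ct-C\log m$. Using the first fact for $t\le m$ and the second for $t\ge m$ gives $\rho\ge\log(1+t)-C\log m$. In the other direction, $e^\rho\le e^{\rho(0)}+Ct(2+|s|)^N$, so $\rho\le\log(1+t)+C\log m+N\log(2+|s|)$. Divide by $\sqrt m$.
\end{proof}

Let $z=(W^1,b^1,\dots,b^L)$ for the FCN and $z=(A,b,b^1,d^1,\dots,b^L,d^L)$ for the ResNet.

\begin{lemma}\label{lem:late}
Suppose $s(t_1)>0$, and let $\gamma$ be the value of $s/(\|a\|\|z\|)$ at $t_1$. Then $\mg(K_t)\ge2\gamma s(t)$ for all $t\ge t_1$, whichever elements of $\mathcal G(x_i;w_t)$ are used to form $K_t$.
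\end{lemma}

\begin{proof}
With its gates frozen, the network is linear in $a$ and also linear in $z$. So the blocks of any $g\in\mathcal G(x;w)$ satisfy $\ip{g_a}a=\ip{g_z}z=F(x;w)$. For $p'\in\mathcal P$ and $G=\sum_ip'_iy_ig_i$ it follows that
\begin{equation}\label{eq:euler}
\|G_a\|\|a\|\ge s,\qquad\|G_z\|\|z\|\ge s .
\end{equation}
In particular $a,z\ne0$ for $t\ge t_1$. Taking $G=\dot w$ gives
\[
\dot s\ge\|\dot a\|^2+\|\dot z\|^2\ge s\Big(\frac{\|\dot a\|}{\|a\|}+\frac{\|\dot z\|}{\|z\|}\Big).
\]
Thus $s/(\|a\|\|z\|)$ is nondecreasing. For general $G$, \eqref{eq:euler} now gives $\|G\|^2\ge2s^2/(\|a\|\|z\|)\ge2\gamma s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
If $\mathcal L<\log2$ at $t_1$, then $s(t_1)>0$. By Lemma~\ref{lem:late}, $\kappa\ge2\gamma s(t_1)$ afterwards, so \eqref{eq:clock} gives $\liminf\rho/\log t\ge1$. The same lemma then gives $\liminf\mg(K_t)/\log t\ge2\gamma/\sqrt m$. Otherwise $\rho\le0$ at all times, and \eqref{eq:clock} gives $\int\mg(K_t)\dd t\le\int\kappa\dd t<\infty$. In that case $\liminf\mg(K_t)=0$. The last assertion follows from \eqref{eq:mg}.
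\end{proof}

\section{The Network at Initialization}\label{app:init}

\begin{proof}[Proof of Proposition~\ref{prop:pd}]
The matrix $\Sigma^1=(\ip{x_i}{x_k}+1)$ has the stated property because the points are distinct. Suppose $\Sigma^l$ has it. Then the coordinates of $Z\sim\mathcal N(0,\Sigma^l)$ are nonzero, pairwise non-proportional linear forms in a standard Gaussian vector. The functions $\sigma(Z_i)$ fail to be differentiable on distinct hyperplanes, so they are linearly independent and $\E\,\sigma(Z)\sigma(Z)^\top\succ0$. In both architectures the limiting Gram matrix of the vectors $\alpha^l(x_i)$ dominates a positive multiple of this matrix. That Gram matrix is in turn dominated by $\Sigma^{l+1}$ if $l<L$, and by the NTK matrix if $l=L$.
\end{proof}

Let $P^l_i$ be the Jacobian of $\alpha^{l-1}_i=\alpha^{l-1}(x_i)$ with respect to $w$ at initialization. It is zero for the first layer of the FCN. Define
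\begin{gather*}
M^l_{ik}=P^l_i(P^l_k)^\top,\qquad\Theta^l_{ik}=\ip{\alpha^{l-1}_i}{\alpha^{l-1}_k}+1+\tfrac1m\tr M^l_{ik},\\
v_{ik}=J_ig^0_k,\qquad\xi^l_{ik}=v^l_{ik}-\Theta^l_{ik}D^l_{0,k}\beta^l_k .
\end{gather*}
Let $\Theta$ be the matrix on units whose entry at $((l,i,j),(l,k,j))$ is $\Theta^l_{ik}$, with zero entries between different neurons.

\begin{lemma}\label{lem:init}
There are events $\Omega_m$ with $\mathbb P(\Omega_m)\to1$ on which the following hold.
\begin{enumerate}
\item[(I1)] All initial weight matrices and vectors have norm at most $3$. Moreover $h_\nu(0)\neq0$, $|q_i(0)|\le\log m$, $\Theta^l_{ii}\ge1$, $|\Theta^l_{ik}|\le C$ and $\ip{g_i^0}{g_k^0}=\KN(x_i,x_k)+o(1)$.
\item[(I2)] $\ip{H_ig^0_k}{g^0_{k'}}=o(1)$ for all $i,k,k'$.
\item[(I3)] For each $\eta>0$ there is $\delta>0$ such that, for large $m$, every set $S$ of at most $\delta m$ units satisfies $\|\one_SR\one_S\|+\|\one_S(JJ^\top-\Theta)\one_S\|\le\eta$.
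\item[(I4)] For each $l$, the empirical law over $j$ of $\sqrt m\big((h^l_{ij}(0))_i,(\beta^l_{ij})_i,(\xi^l_{ikj})_{i,k}\big)$ is within $o(1)$, in the $2$-Wasserstein distance, of the law of a triple $(Z,Z',Z'')$ of independent centered Gaussian vectors. Here $Z\sim\mathcal N(0,\Sigma^l)$. The other two covariances may depend on $w_0$ but have norm at most $C$. If $l=L$, then $\operatorname{Var}Z'_i\ge c$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove each assertion in probability. A diagonal argument then provides the events and the deterministic error sequences. Assertion (I1) follows from the standard norm bound for Gaussian matrices, smoothness, the definition of $\KN$, and the fact that $q_i(0)$ is conditionally $\mathcal N(0,\|\alpha_i^L\|^2)$.

\emph{(I2).} Condition on all parameters except $a$. The orthogonal map $a\mapsto-a$ changes the sign of every $\mathsf F_i$, so $\ip{H_ig_k^0}{g_{k'}^0}$ is an odd function of $a$. By smoothness it is $C$-Lipschitz on $\|a\|\le3$. Its composition with the projection onto this ball has mean zero, and variance at most $C/m$ by the Gaussian Poincar\'e inequality.

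\emph{(I3).} Write $W=W^l$ and $M=M^l_{ik}$. Differentiating $h^l=W\alpha^{l-1}+b^l$ gives
\[
J^l_i(J^l_k)^\top-\Theta^l_{ik}I=WMW^\top-\tfrac1m(\tr M)I .
\]
For $l'<l$, both $J^l_i(J^{l'}_k)^\top$ and the $(l,l')$ blocks of $R$ have the form $WM'$. The matrices $M,M'$ depend only on earlier layers. We condition on those layers and assume $\|M\|,\|M'\|\le C$.

The Hanson--Wright inequality \citep{rv} states that, for a standard Gaussian vector $G$ and a fixed matrix $\Gamma$,
\[
\mathbb P(|G^\top\Gamma G-\tr\Gamma|>x)\le2\exp\big(-c\min\{x^2/\|\Gamma\|_{\mathrm F}^2,\ x/\|\Gamma\|\}\big).
\]
For fixed unit vectors $e,e'$, apply it with $\Gamma=m^{-1}(ee'^\top)\otimes M$, and apply the Gaussian tail bound to $e^\top WM'e'$. The bilinear form of each block at $(e,e')$ then exceeds $\eta\le1$ in absolute value with probability at most $2e^{-c\eta^2m}$. There are at most $\exp(C\delta m\log(1/\delta))$ pairs $(e,e')$ in $1/4$-nets of the spheres supported on $\lfloor\delta m\rfloor$ coordinates. A union bound with small $\delta$, followed by a sum over the boundedly many blocks, proves (I3).

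\emph{(I4).} Write $\approx$ when a difference tends to zero in norm, in probability. We use three observations.

First, suppose the empirical law of the rows of an array is asymptotically a centered Gaussian law with bounded covariance. Append columns whose rows are, conditionally on a $\sigma$-field containing the array, i.i.d.\ centered Gaussian with bounded covariance. Then the new empirical law is asymptotically the product law. This follows from the conditional Chebyshev inequality for bounded Lipschitz functions and for second moments, together with compactness of the set of covariances.

Second, $\Gamma a\approx0$ whenever $\Gamma$ is independent of $a$, has rank at most $n$, and has norm bounded in probability. Every derivative of the output with respect to a hidden vector is the image of $a$ under a bounded matrix independent of $a$.

Third, let $W$ be one of the $m\times m$ weight matrices, and let $\Pi$ project onto the span of its $n$ inputs in the forward pass. Let $\mathcal F_W$ be generated by $W\Pi$ and all other parameters. The whole forward pass, and the backward pass down to the output of $W$, are $\mathcal F_W$-measurable. If $W'$ is an independent copy of $W$, then $\widetilde W=W(I-\Pi)+W'\Pi$ has the law of $W$ and is independent of $\mathcal F_W$. The difference $W-\widetilde W$ has rank at most $n$ and is independent of $a$.

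Fix $l$. Given the earlier layers, the rows of $\sqrt m\,(h^l_i)_i$ are i.i.d.\ Gaussian with covariance tending to $\Sigma^l$. This gives $Z$.

In the last layer of the FCN, $\beta^L_i=\sqrt2a$. In all other cases $\beta^l_i=W^\top\phi_i$, where $W=W^{l+1}$ for the FCN, $W=V^l$ for the ResNet, and $\phi_i$ is $\mathcal F_W$-measurable. By the second observation $\beta^l_i\approx\widetilde W^\top\phi_i$, and the first observation gives $Z'$. For $l=L$ the variance of $Z_i'$ is $2$ for the FCN and $2\varsigma^2\|a\|^2$ for the ResNet.

It remains to treat $\xi^l$, which is zero in the first layer of the FCN. Otherwise take $W=W^l$ and omit the index $l$. Put $\delta_k=D_{0,k}\beta_k$. Let $\gamma_k=\partial F/\partial\alpha^l_k$ for the ResNet and $\gamma_k=0$ for the FCN, so that $\partial F/\partial\alpha_k^{l-1}=W^\top\delta_k+\gamma_k$. The chain rule gives
\[
v_{ik}=(\ip{\alpha_i^{l-1}}{\alpha_k^{l-1}}+1)\delta_k+WM_{ik}(W^\top\delta_k+\gamma_k).
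\]
By the second observation, the last term is $\approx\widetilde W\psi_{ik}$, where $\psi_{ik}=M_{ik}(\widetilde W^\top\delta_k+\gamma_k)$. Let $\Pi'$ project onto the span of $\delta_1,\dots,\delta_n$. For an $\mathcal F_W$-measurable unit vector $e$, the variable $e^\top\widetilde W\psi_{ik}$ has conditional mean $m^{-1}(\tr M_{ik})\ip e{\delta_k}$ and, with probability tending to one, conditional variance at most $C/m$. Letting $e$ run through an orthonormal basis of the range of $\Pi'$ gives
\[
\Pi'\widetilde W\psi_{ik}\approx m^{-1}(\tr M_{ik})\delta_k,\qquad\text{and hence}\qquad\xi_{ik}\approx(I-\Pi')\widetilde W\psi_{ik}.
\]
Take another independent copy $W''$ and put $\widehat W=(I-\Pi')\widetilde W+\Pi'W''$. This Gaussian matrix is independent of $(\mathcal F_W,\Pi'\widetilde W)$, which determines $h^l$, $\beta^l$ and all $\psi_{ik}$. Since $\Pi'W''\psi_{ik}\approx0$, we have $\xi_{ik}\approx\widehat W\psi_{ik}$. The first observation gives $Z''$.
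\end{proof}

We shall use (I4) for test functions of at most quadratic growth that are almost surely continuous under each of the Gaussian laws allowed there. Their empirical averages differ from the Gaussian expectations by $o(1)$. This remains true if they depend continuously on the bounded numbers $\Theta^l_{ik}$. To see this, pass to subsequences on which the covariances and these numbers converge.

We also need a counting bound. If a vector $e$ on units has $\|e\|\le C\varepsilon$, then
\begin{equation}\label{eq:count}
\#\{\nu:|h_\nu(0)|\le|e_\nu|\}=O(\varepsilon^{2/3})\,m .
\end{equation}
Indeed, (I4) bounds the number of units with $\sqrt m|h_\nu(0)|\le\varepsilon^{2/3}$, and Markov's inequality bounds the number with $\sqrt m|e_\nu|>\varepsilon^{2/3}$.

\begin{lemma}\label{lem:stable}
On $\Omega_m$, if $\|w-w_0\|+\|x-x_i\|\le\varepsilon$ and $g\in\mathcal G(x;w)$, then $g-g_i^0=\tilde o(1)$.
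\end{lemma}

\begin{proof}
Use the smooth representation at the input $x$, with the initial gates of $x_i$. The pre-activations differ from $h_i(0)$ by $O(\varepsilon)$, so $r=O(\varepsilon)$. By \eqref{eq:count}, $E$ is supported on $O(\varepsilon^{2/3})m$ units. Then (I4) gives $E\beta=\tilde o(1)$, by uniform square integrability of the Gaussian laws. Now apply \eqref{eq:grad}, \eqref{eq:mu} and smoothness, and take convex combinations.
\end{proof}

\section{The Onset of Divergence}

\subsection{A Single Pre-activation}

The next lemma describes a pre-activation that approaches zero with speed $\zeta$ and continues with speed $(\zeta+B)_+$.

\begin{lemma}\label{lem:scalar}
Let $h:[0,\varepsilon]\to\R$ be absolutely continuous, with $h(0)\ne0$ and $\dot h=v+BE+e$. Here $v,B$ are constants with $|v|,|B|\le Y$, and $E(\tau)+\one\{h(0)>0\}$ is a measurable gate for $h(\tau)$. Put $\zeta=-v\sgn h(0)$ and
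\[
Q=\int_0^\varepsilon\big((v+BE)^2-v^2\big),\qquad
Q^0=\begin{cases}\big((\zeta+B)_+^2-\zeta^2\big)\big(\varepsilon-|h(0)|/\zeta\big)_+,&\zeta>0,\\0,&\zeta\le0.\end{cases}
\]
Then $|Q|,|Q^0|\le4\varepsilon Y^2$ and
\[
|Q-Q^0|\le CY\Big(1+\frac{\varepsilon Y}{|h(0)|}\Big)\int_0^\varepsilon|e| .
\]
\end{lemma}

\begin{proof}
The first bound is immediate. Changing the signs of $h,v,E,e$ if necessary, assume $h(0)<0$, so that $\zeta=v$. Put $I=\int|e|$. If $I\ge|h(0)|/2$, the first bound implies the second. If $I<|h(0)|/2$ and $\zeta\varepsilon\le|h(0)|/2$, then $h$ stays negative and $Q=Q^0=0$. We may therefore assume $0<1/\zeta<2\varepsilon/|h(0)|$.

Let $\tau_1$ be the first zero of $h$, or $\varepsilon$ if there is none. Before $\tau_1$ we have $E=0$, so
\[
\big|\tau_1-\min\{\varepsilon,|h(0)|/\zeta\}\big|\le I/\zeta .
\]
On $[\tau_1,\varepsilon]$ compare $G=\zeta+BE$ with $G^0=(\zeta+B)_+$. Both lie between $\zeta$ and $\zeta+B$, so $|G-G^0|\le Y$. If $\tau_1<\varepsilon$, split this interval according to the sign of $h$.
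\begin{itemize}
\item On $\{h<0\}$ we have $G=\zeta$, and the integral of $\dot h$ is $\min\{h(\varepsilon),0\}\le0$. So this set has measure at most $I/\zeta$.
\item On $\{h>0\}$ we have $G=\zeta+B$, and the integral of $\dot h$ is nonnegative. So the integral of $|G-G^0|=(-\zeta-B)_+$ is at most $I$.
\item On $\{h=0\}$ we have $G=-e$ almost everywhere. If $B\le0$, then $0\le G^0\le G_+$, so $|G-G^0|\le|e|$. If $B>0$, then $G\ge\zeta$, so the set has measure at most $I/\zeta$.
\end{itemize}
Thus $\int_{\tau_1}^\varepsilon|G-G^0|\le2I+2YI/\zeta$. Since $|G+G^0|\le4Y$, we obtain $|Q-Q^0|\le CY(1+Y/\zeta)I$.
\end{proof}

\subsection{The First-Order Change of the Kernel}

\begin{proposition}\label{prop:onset}
There are $\varepsilon_0,c,C>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and $m\ge m_0(\varepsilon)$, every trajectory starting in $\Omega_m$ reaches $\tau=\varepsilon$ and satisfies
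\begin{gather}
\sup_{\tau\le\varepsilon}\max_{i,k}|K_\tau(x_i,x_k)-\KN(x_i,x_k)|\le C\varepsilon,\label{eq:up}\\
\int_0^\varepsilon p^{*\top}\hK_\tau p^*\dd\tau\le\kappa_*\varepsilon-c\varepsilon^2.\label{eq:down}
\end{gather}
\end{proposition}

\begin{proof}
While $\tau\le\varepsilon$, smoothness gives $\|\dot w\|,\|\dot h\|\le C$, so $w-w_0$ and $r$ are $O(\varepsilon)$. By Lemma~\ref{lem:stable}, $\kappa\ge\kappa_*/2$. If $\tau$ never reached $\varepsilon$, the second identity in \eqref{eq:clock} would give $s\to\infty$, while the first would keep $s$ bounded. So $\tau$ reaches $\varepsilon$, and we work on $[0,\varepsilon]$.

\medskip\noindent\textbf{Step 1: The units near the kink.} For $\nu=(l,i,j)$ put
\[
Y_\nu=C_1\Big(\sum_k|\beta^l_{kj}|+\sum_{k,k'}|\xi^l_{kk'j}|\Big),
\]
where the constant $C_1$ is at least $1+2\max|\Theta^l_{ik}|$. This number depends only on the neuron $(l,j)$. It bounds $|\beta_\nu|$ and $|v^l_{ikj}|+|\Theta^l_{ik}\beta^l_{kj}|$ for every $k$. In (I4), the variable corresponding to $Y$ is independent of $Z$. By Proposition~\ref{prop:pd}, each coordinate of $Z$ and each pair of coordinates has a bounded density. Hence, for fixed $\eta>0$,
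\begin{equation}\label{eq:band}
\sum_\nu\big(m^{-1}+Y_\nu^2\big)\one\{|h_\nu(0)|\le\eta Y_\nu\}\le C\eta+o(1).
\end{equation}
If the sum is restricted to neurons at which two different units satisfy the inequality, the bound improves to $C\eta^2+o(1)$.

Let $S^0=\{\nu:|h_\nu(0)|\le2\varepsilon Y_\nu\}$. Let $S$ consist of $S^0$ and all units whose pre-activation vanishes somewhere on $[0,\varepsilon]$. Apply \eqref{eq:band} to $S^0$, and \eqref{eq:count} with $e_\nu=\int_0^\varepsilon|\dot h_\nu|$ to the other units. This gives $|S|=O(\varepsilon^{2/3})m$, so the norms in (I3) are $\tilde o(1)$. The quantities $r,E,\mu$ are supported on $S$.

\medskip\noindent\textbf{Step 2: Decoupling.} Put $\Upsilon=\|\one_SY\|+\sqrt\varepsilon$. By \eqref{eq:grad}, \eqref{eq:mu}, smoothness and (I3),
\begin{equation}\label{eq:mu2}
\|\mu\|\le C\Upsilon,\qquad\|\mu-E\beta\|\le C\varepsilon+\tilde o(1)\|\mu\|\le\tilde o(1)\Upsilon .
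\end{equation}
An element of $\mathcal G(x_i;w)$ is a convex combination of backpropagated gradients. Average $\mu_i$ and $E_i$ with the same weights, chosen measurably in time. The first identity in \eqref{eq:grad} and the bounds \eqref{eq:mu2} are preserved, and $D_0+E$ still consists of gates. From now on $\mu,E$ denote these averages.

We have
\[
\dot w=\sum_kp_ky_k(g_k^0+J_k^\top\mu_k)+O(\varepsilon),\qquad\dot h=J\dot w+R\dot r+O(\varepsilon),
\]
where $\dot r=E\dot h$ is supported on $S$. Restrict the second equation to $S$ and use (I3) and \eqref{eq:mu2}. For $\nu=(l,i,j)\in S$ we get
\begin{equation}\label{eq:dec}
\dot h_\nu=\sum_kp_ky_k\big(v^l_{ikj}+\Theta^l_{ik}E^l_{kj}\beta^l_{kj}\big)+e'_\nu,\qquad\|e'\|\le\tilde o(1)\big(\Upsilon+\|\one_S\dot h\|\big).
\end{equation}
The sum has absolute value at most $Y_\nu$. Absorbing the last term gives $\|\one_S\dot h\|\le C\Upsilon$, and then $\|e'\|\le\tilde o(1)\Upsilon$.

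If $\nu\in S\setminus S^0$, then $h_\nu$ reaches zero, so
\[
2\varepsilon Y_\nu<|h_\nu(0)|\le\varepsilon Y_\nu+\int_0^\varepsilon|e'_\nu| .
\]
Minkowski's inequality yields $\|\one_{S\setminus S^0}Y\|\le\tilde o(1)\Upsilon$. Also $\|\one_{S^0}Y\|=O(\sqrt\varepsilon)$ by \eqref{eq:band}. Therefore $\Upsilon=O(\sqrt\varepsilon)$.

Let $S^2$ be the set of units of $S$ that share their neuron with another unit of $S$. Such a neuron has a unit in $S\setminus S^0$ or two units in $S^0$. The bound just proved and the two-unit version of \eqref{eq:band} control these two cases. Altogether,
\begin{equation}\label{eq:sizes}
\one_SY,\ \mu=O(\sqrt\varepsilon),\qquad e',\ \mu-E\beta,\ \one_{S^2}Y=\tilde o(\sqrt\varepsilon),\qquad r=\int_0^\tau E\dot h=O(\varepsilon^{3/2}).
\end{equation}

\medskip\noindent\textbf{Step 3: Expansion of the kernel.} By \eqref{eq:sizes} and Taylor's formula,
\[
g_i(\tau)=g_i^0+H_i(w-w_0)+J_i^\top\mu_i+O(\varepsilon^{3/2}),\qquad w-w_0=\sum_k\Big(\int_0^\tau p_k\Big)y_kg_k^0+O(\varepsilon^{3/2}).
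\]
By (I2), $\ip{H_i(w-w_0)}{g^0_k}=O(\varepsilon^{3/2})$. Taking inner products therefore gives
\begin{equation}\label{eq:exp}
K_\tau(x_i,x_k)-\KN(x_i,x_k)=\ip{\mu_i}{v_{ik}}+\ip{\mu_k}{v_{ki}}+\ip{J_i^\top\mu_i}{J_k^\top\mu_k}+O(\varepsilon^{3/2}).
\end{equation}
Since $\mu$ is supported on $S$, each term is $O(\varepsilon)$ by \eqref{eq:sizes}. This proves \eqref{eq:up}. The bound $\mu=O(\sqrt\varepsilon)$ holds for all gates, so \eqref{eq:up} holds for any choice of gradients in $K_\tau$.

\medskip\noindent\textbf{Step 4: Reduction to single units.} The optimality of $p^*$ gives $(p-p^*)^\top\hK_{\mathrm{NT}}p\ge\lambda_0\|p-p^*\|^2$. By Lemma~\ref{lem:clock}(b) and \eqref{eq:up}, $\int_0^\varepsilon\|p-p^*\|^2=O(\varepsilon^2)$, so $\int_0^\varepsilon\|p-p^*\|=O(\varepsilon^{3/2})$. For $\nu=(l,i,j)$ put
\[
\pi_i=p_i^*y_i,\qquad v_\nu=\sum_k\pi_kv^l_{ikj},\qquad B_\nu=\pi_i\Theta^l_{ii}\beta_\nu .
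\]
Then $|v_\nu|,|B_\nu|\le Y_\nu$. In \eqref{eq:dec}, the terms containing $E^l_{kj}$ with $k\ne i$ vanish outside $S^2$. Hence, on $S$,
\[
\dot h_\nu=v_\nu+B_\nu E_\nu+e_\nu,\qquad\int_0^\varepsilon\|e\|=\tilde o(\varepsilon^{3/2}).
\]

Multiply \eqref{eq:exp} by $\pi_i\pi_k$ and sum. Replace $JJ^\top$ by $\Theta$ using (I3), replace $\mu$ by $E\beta$, and drop the off-diagonal entries of $\Theta$, which involve only $S^2$. By \eqref{eq:sizes} each operation costs $\tilde o(\varepsilon)$. The result is
\[
p^{*\top}\hK_\tau p^*-\kappa_*=\sum_{\nu\in S}\frac{(v_\nu+B_\nu E_\nu)^2-v_\nu^2}{\Theta^l_{ii}}+\tilde o(\varepsilon).
\]
Define $Q_\nu,Q_\nu^0$ as in Lemma~\ref{lem:scalar}. Use its first bound when $|h_\nu(0)|\le\eta\varepsilon Y_\nu$ and its second bound otherwise. By \eqref{eq:band} and the Cauchy--Schwarz inequality,
\[
\sum_{\nu\in S}|Q_\nu-Q^0_\nu|\le C\eta\varepsilon^2+o(1)+C(1+\eta^{-1})\|\one_SY\|\int_0^\varepsilon\|e\| .
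\]
This is $\tilde o(\varepsilon^2)$ if $\eta=\eta(\varepsilon)$ tends to zero slowly enough. Since $Q^0_\nu=0$ outside $S^0$,
\begin{equation}\label{eq:sumQ}
\int_0^\varepsilon(p^{*\top}\hK_\tau p^*-\kappa_*)\dd\tau=\sum_{l,i}\frac1{\Theta^l_{ii}}\sum_{j=1}^mQ^0_{(l,i,j)}+\tilde o(\varepsilon^2).
\end{equation}
The sum on the right depends only on the initialization.

\medskip\noindent\textbf{Step 5: The sign.} Fix $l,i$. The function $Q^0$ is homogeneous of degree two in $(h(0),v,B)$ and continuous where $h(0)\ne0$. By (I4), the inner sum in \eqref{eq:sumQ} is $\E Q^0+o(1)$, where $Q^0$ is evaluated at
\[
h(0)=Z_i,\qquad v=\sum_k\pi_k\big(\Theta^l_{ik}\one\{Z_k>0\}Z'_k+Z''_{ik}\big),\qquad B=\pi_i\Theta^l_{ii}Z'_i .
\]
Let $Y$ be the corresponding function of $(Z',Z'')$. Then $|Q^0|\le4\varepsilon Y^2\one\{|Z_i|\le\varepsilon Y\}$.

For $k\ne i$, the variable $Z_k^\perp=Z_k-(\Sigma^l_{ik}/\Sigma^l_{ii})Z_i$ has positive variance, and these variables are jointly independent of $Z_i$. Replace $\one\{Z_k>0\}$ by $\one\{Z_k^\perp>0\}$. This changes $Q^0$ only when $|Z_i|\le\varepsilon Y$ and $|Z_k^\perp|\le C\varepsilon Y$ for some $k$. So it changes $\E Q^0$ by $O(\varepsilon^3)$.

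After the replacement, $v=\bar v+\frac B2\sgn Z_i$, where $(\bar v,B)$ is independent of $Z_i$. Changing the sign of $(Z',Z'')$ shows that $(\bar v,B)$ and $(-\bar v,-B)$ have the same law. Let $\varphi$ be the density of $Z_i$. Replacing $\varphi$ by $\varphi(0)$ costs another $O(\varepsilon^3)$. Now $\zeta=-\bar v\sgn Z_i-B/2$, and $\int_0^\infty(\varepsilon-x/\zeta)_+\dd x=\varepsilon^2\zeta/2$ for $\zeta>0$. Therefore
\[
\E Q^0=\frac{\varphi(0)\varepsilon^2}4\,\E\sum_{\pm,\pm}\Psi(\pm\bar v,\pm B)+O(\varepsilon^3),\qquad
\Psi(x,B)=\Big(x-\frac B2\Big)_+\Big[\Big(x+\frac B2\Big)_+^2-\Big(x-\frac B2\Big)^2\Big],
\]
where the two signs vary independently. With $x=|\bar v|$ and $b=|B|/2$, the sum of the four terms is
\[
\begin{cases}4xb(x-b)-4xb(x+b)=-8xb^2,&x\ge b,\\-(b+x)^3-(b-x)^3=-2b^3-6bx^2,&x<b.\end{cases}
\]
In both cases it is at most $-2b^3$. Hence, for every $l$ and $i$,
\[
\E Q^0\le-\frac{\varphi(0)}{16}\,\varepsilon^2\,\E|B|^3+O(\varepsilon^3).
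\]
For $l=L$ and an index $i$ with $p^*_i\ge1/n$, (I1) and (I4) give $\E|B|^3\ge c$. Since $1\le\Theta^l_{ii}\le C$, substitution into \eqref{eq:sumQ} proves \eqref{eq:down} for small $\varepsilon$.
\end{proof}

\section{Divergence of the Empirical NTK over All Times}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\Omega_m$ empty for finitely many $m$. Decrease $\varepsilon_0$ so that the bound in \eqref{eq:up} is at most $\kappa_*/2$, and let $t_1$ be the time at which $\tau=\varepsilon_0$.

\medskip\noindent\textbf{Part 1: Growth.} On $[0,t_1]$ we have $\kappa_*/2\le\mg(K_t)\le\kappa\le C$. By Lemma~\ref{lem:clock}(a), $|s|\le C$ there and $s(t_1)\ge c$. At $t_1$ we also have $\|a\|,\|z\|\le C$, because these blocks consist of boundedly many vectors in $\R^m$ of bounded norm. Lemma~\ref{lem:late} now gives
\begin{equation}\label{eq:all}
\kappa\ge\mg(K_t)\ge c(1+|s|)\qquad\text{for all }t\ge0 .
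\end{equation}
For $t\ge t_1$ it follows that $\|\dot w\|=\sqrt\kappa\le\dot s/\sqrt\kappa\le C\dot s/\sqrt s$. Thus $\|w-w_0\|\le C\sqrt{1+|s|}$ at all times. Each block of a backpropagated gradient is a sum of boundedly many products, each containing at most $N$ parameter blocks. So
\[
K_t(x_i,x_i)\le C(1+\|w-w_0\|)^{2N}\le C(1+|s|)^N .
\]
Lemma~\ref{lem:clock}(c) applies and gives
\begin{equation}\label{eq:sL}
|s(t)-\Lambda(t)|\le o(1)(1+\Lambda(t)).
\end{equation}
This proves (ii). It also shows that $\Lambda(t_1)\ge c$ and, with Lemma~\ref{lem:clock}(a), that
\begin{equation}\label{eq:tauL}
c\tau(T)-o(1)\le\Lambda(T)\le C\tau(T)+o(1)\qquad(T\le t_1).
\end{equation}

\medskip\noindent\textbf{Part 2: Deviation.} Suppose $\tau(T)=\varepsilon\le\varepsilon_0$ and $m\ge m_0(\varepsilon)$. Proposition~\ref{prop:onset} and \eqref{eq:mg} give
\[
\inf_{t\le T}\mg(K_t)\le\kappa_*-c\varepsilon,\qquad c\varepsilon\le\mathcal E(T)\le C\varepsilon .
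\]
These bounds hold simultaneously for $\varepsilon=2^{-j}\varepsilon_0$, $0\le j\le j_m$, if $j_m\to\infty$ slowly enough. Both quantities are monotone in $T$. With \eqref{eq:tauL}, this proves (i) and (iii) for $T\le t_1$.

For $T\ge t_1$, (iii) follows from the case $\varepsilon=\varepsilon_0$. In this range $\Lambda(T)\ge c$, so (ii) gives the upper bound in (i). It also gives $\mathcal E(T)\ge\max\{c\varepsilon_0,\ c\Lambda(T)-C\}$, which is at least a constant multiple of $\Lambda(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\Lambda(T_m)$ does not tend to zero, Theorem~\ref{thm:main}(i) rules out convergence. Suppose $\Lambda(T_m)\to0$. On $\Omega_m$ we then have $T_m\le t_1$ for large $m$, and $\tau(T_m)\to0$ by \eqref{eq:tauL}. Hence $\sup_{t\le T_m}\|w_t-w_0\|\to0$.

Take a finite $\varepsilon$-net of $\mathcal X$. Lemmas~\ref{lem:init} and~\ref{lem:stable} use neither the labels nor the dynamics, so they apply to the points of the net. Let $\bar x$ denote a nearest net point to $x$. With probability tending to one,
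\[
\sup_{t\le T_m}\sup_{x,x'}|K_t(x,x')-\KN(\bar x,\bar x')|\le\omega(\varepsilon),
\]
where $\omega(\varepsilon)\to0$. Taking $t=0$ and $m\to\infty$ gives the same bound for $|\KN(x,x')-\KN(\bar x,\bar x')|$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:klr}]
Let $\Delta(T)$ be the left-hand side of the claim and $\bar\tau$ the clock of $\bar q$. The map $q\mapsto\log(1+e^q)$ is $1$-Lipschitz. So up to time $T$ the residuals of the two flows differ by a factor of at most $e^{\Delta(T)}$, and for $T>0$
\[
\Delta(T)\ge|\log(\tau(T)/\bar\tau(T))| .
\]
For the flow $\bar q$ we have $\kappa_*\le\kappa\le C$. Parts (a)--(c) of Lemma~\ref{lem:clock} then give $|\kappa_*\bar\tau-\Lambda|\le o(1)(1+\Lambda)$.

If $\tau(T)=\varepsilon\le\varepsilon_0$ and $m\ge m_0(\varepsilon)$, then Lemma~\ref{lem:clock}(b), \eqref{eq:down} and \eqref{eq:sL} give $\kappa_*\bar\tau(T)\le\kappa_*\varepsilon-c\varepsilon^2+o(1)$. Hence $\Delta(T)\ge c\varepsilon$ for large $m$. The dyadic argument above gives $\Delta(T)\ge c\Lambda(T)-o(1)$ for $T\le t_1$.

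For $T\ge t_1$, \eqref{eq:all} gives $\dot s\ge c(1+s)$, so $\tau\le C(1+\log(1+\Lambda))$. On the other hand $\bar\tau\ge c\Lambda$. Therefore
\[
\Delta(T)\ge\max\big\{c\varepsilon_0,\ \log\Lambda-\log(1+\log(1+\Lambda))-C\big\},
\]
which is at least a constant multiple of $\log(1+\Lambda)$.
\end{proof}

\end{document}
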